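# Exact Authentication Thresholds for Linear Control Loops under Joint Sensor and Actuator Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** When only measurements can be forged, arbitrarily sparse message authentication can keep stealthy attacks from causing unbounded estimation errors. We determine how much authentication is needed when actuator commands can also be forged, with no limit on their size. We consider observable linear time-invariant plants of order $n$, with bounded noise and linearly independent actuators, whose channels are grouped into messages that can be authenticated separately. For every such plant, the threshold for the vector of authentication rates is a rational polytope. It can be read off from one determinant and is generated by periodic patterns of length at most $4^n$. Outside the polytope, an attack of arbitrary size stays invisible with probability bounded away from zero, even if the schedule is secret and random. Every point of the polytope is within $\varepsilon$ of the rates of a public periodic schedule under which any error above $O(\varepsilon^{-n})$ times the noise level triggers an alarm within $O(1/\varepsilon)$ steps. For messages of at most $b$ channels, a dimension count locates the polytope within a factor $1+\ln b$, and this factor is asymptotically sharp. For almost every plant, a counter with $n+1$ states gives the polytope exactly. In general, deciding whether the least total rate is at most a given number is PSPACE-complete.

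*Key words:* Security of control systems; Perfect attackability; Intermittent authentication; Covert attacks; Left invertibility.

## 1 Introduction

In many control systems, measurements and actuator commands share one network, and an attacker with access to it can alter both. A plant model does not always expose such tampering. Some systems are *perfectly attackable* (PA): an attack that raises no alarm can make the estimation error arbitrarily large [1]. An authentication tag on every message removes this threat, but the necessary bandwidth and computation may not be available [2]. This raises the question of how few messages need a tag.

For attacks on sensors alone, tags can be arbitrarily sparse. Jovanov and Pajic [3] showed this for Kalman filters with residual-based detectors. Khazraei and Pajic [4] gave a counterpart for bounded noise and batch estimators, provided that the estimation window is long enough or the detector compares consecutive estimates. In the remaining case, they tag an observable set of sensors at every step. Both works assume that commands reach the plant intact.

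If commands can be forged, the attacker can move the plant and remove the effect from the measurements, as in Smith's covert attack [5]. When a fixed set of channels is permanently protected, undetectable attacks are described by zero dynamics and left invertibility [6–8]. Other defenses use coding with a few permanently secure channels [9] or dual-rate sampling [10], and the zeros of generic two-rate systems are known [11]. In sampling theory, Venkataramani and Bresler [12] found necessary densities for recovering the inputs of a channel from separately sampled scalar outputs. To our knowledge, the optimal rates over *all* schedules have not been determined when each tag protects a vector of channels.

It is not clear in advance that this problem has a finite answer. The deviations that an attacker can hide form a subspace that depends on the whole past schedule, and infinitely many subspaces can occur. For related optimization problems over matrix products, no periodic sequence need be optimal [13]. Even for a delay line, the problem is that of covering the integers by translates of a finite set [14]. There the optimum is known to be periodic, but the proof uses a finite automaton [15, Theorem 5.1].

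In this work, we solve the problem for observable linear plants with bounded noise and independent actuators, assuming that every channel belongs to a message that can be tagged. We show that the rate vectors that prevent PA form, up to closure, a rational polytope generated by patterns of length at most $4^n$. Keeping the schedule secret does not enlarge it. We then locate the polytope within a sharp logarithmic factor for every plant, find it exactly for almost every plant, and prove that the general minimization problem is PSPACE-complete. For the vehicle model of [4], the threshold is one sensor message in two when commands are rarely tagged, whereas one in a hundred was enough there against sensor attacks.

The main step turns the evolution of hidden subspaces into a matrix product, using the classical action of linear relations on an exterior algebra [16]. A Kronecker square, as used for the joint spectral radius in [17], then rules out cancellations. The resulting finiteness statement is analogous to Breuillard's for non-Archimedean fields [18, Theorem 7], although we prove it directly.

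Section 2 introduces the model. Section 3 proves the threshold theorem, and Section 4 studies how to compute the threshold. Section 5 gives examples, and Section 6 concludes.

**Notation.** Norms are Euclidean, and vector inequalities and minima are entrywise. We write $a^+=\max(a,0)$ and $H_b=1+\frac12+\dots+\frac1b\le 1+\ln b$. The shift $z$ acts on sequences by $(z\xi)(t)=\xi(t+1)$, and $\|\xi\|_\infty=\sup_t\|\xi(t)\|$. For a space $U$ of sequences, $U(t)=\{\xi(t):\xi\in U\}$. For indeterminates $s=(s_1,\dots,s_q)$, we write $s^\alpha=\prod_j s_j^{\alpha_j}$. Constants denoted by $c$ may change from line to line.

## 2 Problem Description

### 2.1 System and Attack Model

**Plant Model.** For $t\ge0$, the plant and the measurements received by the controller satisfy

$$
\begin{aligned}
x(t+1)&=Ax(t)+B\big(u(t)+a_u(t)\big)+v_P(t),\\
y^c(t)&=Cx(t)+v_M(t)+a_y(t).
\end{aligned}\tag{1}
$$

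Here $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y^c\in\mathbb R^p$. The noise satisfies $\|v_P(t)\|,\|v_M(t)\|\le\delta$, and $a_u,a_y$ are injected by the attacker. Throughout, $(A,C)$ is observable and $B$ has full column rank.

**Authentication.** Each sensor and each actuator is a *channel*. A *message* is a set of channels protected by one tag. Messages are indexed by $\mathcal J=\{1,\dots,q\}$. They may overlap, and every channel belongs to at least one of them.

**Definition 1.** A *policy* is a sequence $\sigma_0,\sigma_1,\dots$ of subsets of $\mathcal J$, where $\sigma_t$ lists the messages tagged at time $t$. A *public* policy is a fixed sequence. More generally, $\sigma_t$ may depend on a secret random key and on $u(s),y^c(s)$ for $s<t$. The *rate vector* of a policy is given by

$$
r_j=\limsup_{T\to\infty}\frac1T\sum_{t<T}\Pr(j\in\sigma_t),
$$

evaluated in the attack-free run. Probabilities refer to the key, and also to the initial state and noise if these are random.

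**Attack Model.** The attacker knows the design but not the key, and may inject values of any size. If an injected value is nonzero on a channel of a tagged message, verification fails and an alarm is raised.

**Estimator and Intrusion Detector.** The controller is any causal function of the key and the received data. An estimator computes $\hat x(t)$ from the data up to time $t+n-1$, and its error is $\Delta x=\hat x-x$. The detector raises an alarm unless

$$
\|\hat x(t+1)-A\hat x(t)-Bu(t)\|\le\kappa\delta,\qquad \|y^c(t)-C\hat x(t)\|\le\kappa\delta. \tag{2}
$$

We assume that $\kappa$ is large enough that attack-free runs raise no alarm. By observability, least squares over $n$ steps admits such a $\kappa$. The $l_0$ estimator with the detector $\mathrm{ID}_{II}$ of [4] also enforces tests of this form.

Put $e=\Delta x$, $d=-a_u$ and $\xi=(e,d)$. Let $G_j$ be the matrix that extracts from $\xi$ the entries of $Ce$ and $d$ belonging to message $j$. Let $\eta=(\kappa+1)\delta$. Whenever the tags verify and (2) holds at time $t$, equation (1) gives

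$$
\|e(t+1)-Ae(t)-Bd(t)\|\le\eta,\qquad \|G_j\xi(t)\|\le\eta\quad(j\in\sigma_t), \tag{3}
$$

as well as $\|a_y(t)-Ce(t)\|\le\eta$.

### 2.2 Problem Formulation

A public policy is *resilient* if one bound on $\|\Delta x(t)\|$ holds for all times, all noise, and all attacks that never raise an alarm. Otherwise, the system is PA under that policy.

*Problem 1:* Which rate vectors do resilient policies have? Can a secret policy use lower rates?

*Problem 2:* How can these rates be found from the plant and the messages?

## 3 PA under Intermittent Authentication

Let $\mathcal E$ be the space of finitely supported sequences $\xi=(e,d):\mathbb Z\to\mathbb R^{n+m}$ with $e(t+1)=Ae(t)+Bd(t)$ for all $t$. A nonzero element of $\mathcal E$ is an *excursion*. It describes an attack that moves the plant and then brings it back. Since $B$ has full column rank, every excursion has $e\not\equiv0$.

**Definition 2.** A *pattern* of length $|w|=T$ is a word $w=\sigma_0\cdots\sigma_{T-1}$ of subsets of $\mathcal J$. Its tag counts are $\tau_j(w)=|\{t:j\in\sigma_t\}|$, and its rate vector is $\tau(w)/T$. An excursion *evades* $w$ if it is supported in $[0,T-1]$ and $G_j\xi(t)=0$ whenever $j\in\sigma_t$. The pattern is *sealed* if no excursion evades it. It is *repeatable* if every power $w^k$ is sealed.

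Define the rational polytope

$$
\mathcal R=\operatorname{conv}\big\{\tau(w)/|w| \,:\, w\text{ is repeatable},\ 1\le|w|\le4^n\big\}.
$$

**Theorem 1.** *Under the assumptions of Section 2, the following hold.*

*a) Suppose that a policy, public or not, has rate vector $r\notin\mathcal R$. There are $\pi>0$ and $T_0$, depending only on the plant, the messages and $r$, with the following property. For every $M$, there is a fixed attack signal of duration at most $T_0$ such that, with probability at least $\pi$:*

- *all tags verify, and the controller receives the same data at all times as in the attack-free run;*
- *at some time, $\Delta x$ differs from its attack-free value by more than $M$.*

*b) There is a constant $c$, depending only on the plant, the messages and $\kappa$, with the following property. For every $r\in\mathcal R$ and $\varepsilon\in(0,1]$, there is a public policy with period $P\le c/\varepsilon$ and rates within $\varepsilon$ of those in $r$. Under this policy, if the tags verify and (2) holds at all nonnegative times in $[t-P,\,t+P+n]$, then*

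$$
\|\Delta x(t)\|+\|a_u(t)\|+\|a_y(t)\|\le c\,\varepsilon^{-n}\delta .
$$

*In particular, $\mathcal R$ is the closure of the set of rate vectors of resilient public policies.*

Part a) defeats every detector, since the received data do not change. Part b) needs only the tests (2). If no command can be forged ($m=0$), there are no excursions and $\mathcal R=[0,1]^q$, in agreement with [3,4]. We prove three lemmas before proving the theorem.

Let $G_\sigma$ stack the matrices $G_j$ for $j\in\sigma$. For a pattern $w$, put

$$
S_0=\{0\},\qquad K_t=(S_t\times\mathbb R^m)\cap\ker G_{\sigma_t},\qquad S_{t+1}=[A\ B]K_t. \tag{4}
$$

Thus $S_t$ consists of the deviations that can be built up by time $t$ without touching a tagged channel.

Let $\Lambda$ be the exterior algebra of $\mathbb R^n$, of dimension $2^n$, with its standard inner product. For a subspace $S$, let $\omega_S$ be the wedge product of a basis. It is defined up to a nonzero factor, and $\omega_{\{0\}}=1$. We use two standard facts, both verified by choosing an adapted basis:

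- Contraction with a linear functional $g$ sends $\omega_S$ to zero if $g$ vanishes on $S$, and to $\omega_{S\cap\ker g}$ otherwise.
- The map induced by a linear map $H$ sends $\omega_S$ to $\omega_{HS}$ if $H$ is injective on $S$, and to zero otherwise.

A *refinement* of $\sigma$ is a pair $\hat\sigma=(\sigma,\rho)$, where $\rho$ is a subset of the rows of $G_\sigma$. Define a linear map $M_{\hat\sigma}:\Lambda\to\Lambda$ in three steps. First, embed $\Lambda$ in the exterior algebra of $\mathbb R^{n+m}$ and wedge with the last $m$ coordinate vectors. Next, contract with the rows in $\rho$, in order. Finally, apply the map induced by $[A\ B]$.

By the two facts, $M_{\hat\sigma}\omega_S\ne0$ exactly when the rows in $\rho$ are independent on $S\times\mathbb R^m$ and $[A\ B]$ is injective on $K=(S\times\mathbb R^m)\cap\ker\rho$. In that case, $M_{\hat\sigma}\omega_S=\omega_{[A\ B]K}$. A refinement $\hat w$ of a pattern refines each of its letters, and we put $M_{\hat w}=M_{\hat\sigma_{T-1}}\cdots M_{\hat\sigma_0}$.

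**Lemma 1.** *The following are equivalent:*

1. *The pattern $w$ is sealed.*
2. *The matrix $[A\ B]$ is injective on $K_t$ for all $t<T$.*
3. *Some refinement satisfies $M_{\hat w}1\ne0$.*
4. *Some refinement satisfies $M_{\hat w}\ne0$.*

**Proof.** $(1\Rightarrow2)$ Suppose that $[A\ B]$ annihilates a nonzero $(e,d)\in K_t$. Reach $e$ at time $t$ while respecting the tags, apply $d$, and continue with zeros. This excursion evades $w$.

$(2\Rightarrow3)$ Let $\rho_t$ be a maximal set of rows of $G_{\sigma_t}$ that is independent on $S_t\times\mathbb R^m$. Its kernel in that space is $K_t$. Hence $M_{\hat w}1=\omega_{S_T}\ne0$.

$(3\Rightarrow4)$ This is immediate.

$(4\Rightarrow1)$ The vectors $\omega_S$ span $\Lambda$, so $M_{\hat w}\omega_S\ne0$ for some $S$. Run (4) from $S$, using only the rows $\rho_t$. This gives spaces $K_t'$ on which $[A\ B]$ is injective. An excursion that evades $w$ has $e(0)=0$, so $\xi(t)\in K'_t$ for all $t<T$ by induction. It also has $e(T)=0$. Injectivity gives $\xi(T-1)=0$, then $\xi(T-2)=0$, and so on, a contradiction. ∎

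The proof applies to arbitrary constraint matrices $G_{\sigma_t}$. Now put $\nu=4^n$, and define a $\nu\times\nu$ polynomial matrix $\Phi$ and polynomials $\chi_k$ by

$$
\Phi(s)=\sum_{\hat\sigma=(\sigma,\rho)}\Big(\prod_{j\in\sigma}s_j\Big)M_{\hat\sigma}\otimes M_{\hat\sigma},\qquad \det\big(I-\lambda\Phi(s)\big)=1+\sum_{k=1}^{\nu}\chi_k(s)\lambda^k .
$$

For a cost vector $\gamma\ge0$, let $\beta(\gamma)=\min_{r\in\mathcal R}\gamma\cdot r$.

**Lemma 2.** *We have*

$$
\mathcal R=\operatorname{conv}\{\alpha/k:\ s^\alpha\text{ occurs in }\chi_k,\ 1\le k\le\nu\}. \tag{5}
$$

*This polytope contains the rate vector of every repeatable pattern. A vector $r\in[0,1]^q$ belongs to it if and only if $\gamma\cdot r\ge\beta(\gamma)$ for all $\gamma\ge0$. Moreover, every sealed pattern satisfies*

$$
\gamma\cdot\tau(w)\ge(|w|-\nu)\,\beta(\gamma)\qquad\text{for all }\gamma\ge0. \tag{6}
$$

**Proof.** Denote the right side of (5) by $\mathcal N$. Expanding the power gives

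$$
\operatorname{tr}\Phi(s)^k=\sum_{|\hat w|=k}s^{\tau(w)}(\operatorname{tr}M_{\hat w})^2. \tag{7}
$$

If $\operatorname{tr}M_{\hat w}\ne0$, then no power of $M_{\hat w}$ vanishes, so $w$ is repeatable by Lemma 1. By Newton's identities, $\chi_k$ is a linear combination of products $\prod_i\operatorname{tr}\Phi^{k_i}$ with $\sum_ik_i=k$. Every exponent in $\chi_k$ is therefore a sum $\sum_i\tau(w_i)$ over repeatable patterns of total length $k\le\nu$. This proves $\mathcal N\subseteq\mathcal R$.

Next, consider

$$
Z_T(s)=\sum_{|\hat w|=T}s^{\tau(w)}\|M_{\hat w}1\|^2 .
$$

No terms cancel, so by Lemma 1 the monomial $s^{\tau(w)}$ occurs in $Z_T$ for every sealed $w$ of length $T$. The polynomial $Z_T$ is obtained by applying a fixed linear functional to $\Phi(s)^T(1\otimes1)$. The Cayley–Hamilton theorem thus gives

$$
Z_T=-\sum_{k=1}^{\nu}\chi_kZ_{T-k}\qquad(T\ge\nu). \tag{8}
$$

The fully tagged pattern is sealed, so $Z_\nu\ne0$ and $\mathcal N$ is nonempty.

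By (8), each exponent of $Z_T$ is the sum of an exponent of some $\chi_k$ and an exponent of $Z_{T-k}$. Repeat this until the index falls below $\nu$. Every sealed pattern of length $T$ then satisfies

$$
\tau(w)=T'r'+\alpha_0,\qquad r'\in\mathcal N,\quad T-\nu<T'\le T,\quad \alpha_0\in[0,\nu]^q. \tag{9}
$$

For a repeatable $w$, apply (9) to $w^k$, divide by $k|w|$, and let $k\to\infty$. This shows that $\tau(w)/|w|\in\mathcal N$. Hence $\mathcal R=\mathcal N$, and (6) follows from (9).

Finally, adding message $j$ to every letter preserves repeatability. By convexity, a point of $\mathcal R$ stays in $\mathcal R$ when any coordinate is increased up to $1$. Thus $\mathcal R=(\mathcal R+\mathbb R_{\ge0}^q)\cap[0,1]^q$, and the membership criterion follows by separation. ∎

The next lemma converts repeatability into a bound in the presence of noise.

**Lemma 3.** *Let $w$ be repeatable, with length $\ell$. There is $c$ such that the following holds for every $k\ge1$ and $\eta\ge0$. If (3) holds along $w^k$ and $\|e(0)\|,\|e(k\ell)\|\le\eta$, then $\|\xi(t)\|\le ck^n\eta$ for $0\le t<k\ell$.*

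**Proof.** Group time into blocks of length $\ell$. Let $(A_w,B_w,C_w,D_w)$ be the noise-free blocked system, whose output lists the tagged readings in one block. Put

$$
\Pi(z)=\begin{bmatrix}zI-A_w&-B_w\\ C_w&D_w\end{bmatrix}.
$$

This matrix has full column rank over $\mathbb R(z)$. Otherwise, a polynomial kernel vector would give a nonzero finitely supported trajectory with zero output. After a shift by a multiple of $\ell$, that trajectory would evade a power of $w$.

Choose a square submatrix containing all columns of $\Pi$, with determinant $\varphi\ne0$. Only $n$ entries of $\Pi$ involve $z$, so $\deg\varphi\le n$.

Let $\zeta(i)=\big(e(i\ell),d(i\ell),\dots,d(i\ell+\ell-1)\big)$ for $0\le i<k$, and let $\zeta(i)=0$ otherwise. By (3) and the endpoint bounds, $\|\Pi(z)\zeta\|_\infty\le c\eta$. Multiplying the chosen rows by the adjugate of the submatrix gives $\|\varphi(z)\zeta\|_\infty\le c\eta$.

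If a sequence $f$ is supported on $h$ consecutive integers, then

$$
\|f\|_\infty\le h\,\|(z-\lambda)f\|_\infty\qquad\text{for every }\lambda\in\mathbb C .
$$

To see this, solve the recursion forward from zero when $|\lambda|\le1$, and backward from zero when $|\lambda|>1$. Apply this bound to the linear factors of $\varphi$ in turn. All supports involved have length at most $k+n$, so $\|\zeta\|_\infty\le c(k+n)^n\eta$. The values of $e$ inside each block are then bounded by (3). ∎

**Proof of Theorem 1.** a) By Lemma 2, there are $\gamma\ge0$ and $\beta'$ with $\gamma\cdot r<\beta'<\beta(\gamma)$. Choose $T_0>\nu$ so that

$$
\theta=\frac{\beta'T_0}{\beta(\gamma)(T_0-\nu)}<1 .
$$

Split time into consecutive intervals of length $T_0$. By the definition of $r$, the attack-free pattern $W$ on one of them satisfies $\mathbb E[\gamma\cdot\tau(W)]\le\beta'T_0$. By (6) and Markov's inequality, $W$ is sealed with probability at most $\theta$. Hence some fixed unsealed pattern $w$ occurs there with probability at least $\pi=(1-\theta)2^{-qT_0}$.

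Take an excursion $(e,d)$ that evades $w$. Shift it to this interval and scale it so that $\|e\|_\infty>M$. Inject

$$
a_u=-d,\qquad a_y=Ce .
$$

Compare this run with the attack-free run having the same key, initial state and noise, and let $x$ denote the attack-free state. On the event $W=w$, induction on $t$ shows that the attacked state is $x(t)-e(t)$, while $u(t)$, $y^c(t)$ and $\sigma_t$ are unchanged. The injected values vanish on tagged channels, so all tags verify. The estimate is unchanged, and therefore $\Delta x$ is shifted by $e$.

b) Let $w_1,\dots,w_I$ be repeatable patterns giving the vertices of $\mathcal R$. Replacing them by powers, we may assume that they have a common length $\ell\ge n$. Write $r=\sum_i\lambda_i\tau(w_i)/\ell$ as a convex combination. Put $k=\lceil2I/\varepsilon\rceil$ and $k_i=\lceil\lambda_ik\rceil$.

Let $F$ be the fully tagged pattern of length $\ell$; such blocks of consecutive tags were used in [3]. Repeat the pattern

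$$
F\,w_1^{k_1}\,F\,w_2^{k_2}\cdots F\,w_I^{k_I}.
$$

Its length $P$ lies between $k\ell$ and $k\ell+2I\ell$. Its $j$-th tag count lies between $k\ell r_j$ and $k\ell r_j+2I\ell$. Hence $P\le c/\varepsilon$, and each rate differs from $r_j$ by at most $2I/k\le\varepsilon$.

During a block $F$, we have $d=0$ and $\|Ce\|\le\eta$. Observability and (3), applied to its first $n$ steps, give $\|e\|\le c\eta$ at its start. The segment $Fw_i^{k_i}$ contains all tags of $w_i^{k_i+1}$, and a block $F$ starts at each of its endpoints. Lemma 3 therefore gives $\|\xi\|\le ck^n\eta$ on the segment. Together with $\|a_y-Ce\|\le\eta$, this proves the bound. Only the segment containing $t$ and the next $n$ steps were used. ∎

**Remark 1.** Part b) bounds attacks that remain undetected, since a forged untagged command acts on the plant before any test can reveal it. If actuators saturate, the attack in a) remains available while the forged commands stay in range. Its damage then scales with the actuator range rather than the noise level. A cumulative tag [19] counts, in our model, as a tag on every message it covers.

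**Remark 2.** The argument also gives the threshold for public policies in the case where [4] uses continuous authentication. There, only sensors are attacked, the detector is $\mathrm{ID}_I$ with window $N$, and the observability matrix $\mathbf O_N$ is injective while $\mathbf O_{N-1}$ is not. Let the columns of $B$ be a basis of $\ker\mathbf O_{N-1}$, and use sensor messages only. Then [4, Lemma 2] gives (3), with a different constant.

Every noise-free solution satisfies $(Ce(t),\dots,Ce(t+N-1))=\mathbf O_Ne(t)$. Thus an evading excursion gives a sensor attack $Ce$ that $\mathrm{ID}_I$ accepts. The same identity shows that $n$ fully tagged steps determine $e$ at their start. This is the only property for which the proof used tags on commands.

## 4 Computing the Authentication Rates

### 4.1 A Dimension Count for Every Plant

Identify elements of $\mathcal E$ with vectors of Laurent polynomials. For a subspace $V\subseteq\mathcal E$ with $zV=V$, let $\operatorname{rk}V$ be the dimension of its span over $\mathbb R(z)$. In particular, $\operatorname{rk}\mathcal E=m$.

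An attacker restricted to $V$ has $\operatorname{rk}V$ free parameters per step, and a tag on message $j$ removes at most $\dim G_jV(0)$ of them. This suggests the polytope

$$
\mathcal D=\Big\{r\in[0,1]^q:\ \sum_jr_j\dim G_jV(0)\ge\operatorname{rk}V\ \text{ for all such }V\Big\}.
$$

These inequalities are vector analogues of the density bounds in [12], and have the form of the Brascamp–Lieb dimension conditions [20].

**Theorem 2.** *Let $b=\max_j\operatorname{rank}G_j$. Then $\mathcal R\subseteq\mathcal D$. Conversely, if $r\in\mathcal D$, then $\min(H_br,1)\in\mathcal R$.*

**Proof.** Let $V$ have rank $k$, and choose $k$ of its elements that are independent over $\mathbb R(z)$. Their shifts supported in $[0,T-1]$ span a real space of dimension at least $k(T-c)$. For a sealed pattern of length $T$, the tagged readings are injective on this space. Hence

$$
\sum_j\tau_j(w)\dim G_jV(0)\ge k(T-c).
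$$

Applying this to powers of repeatable patterns gives $\mathcal R\subseteq\mathcal D$.

Now let $r\in\mathcal D$. We first claim that every finite-dimensional $U\subseteq\mathcal E$ satisfies

$$
g(U):=\dim U-\sum_{j,t}r_j\dim G_jU(t)\le0. \tag{10}
$$

The function $g$ is shift invariant. It also satisfies $g(U+U')+g(U\cap U')\ge g(U)+g(U')$, because the image of an intersection lies in the intersection of the images.

Suppose that (10) fails, and take a counterexample $U$ of least dimension. Put $U_T=U+zU+\dots+z^{T-1}U$. Comparing supports shows that $z^TU\not\subseteq U_T$. Minimality gives $g(U_T\cap z^TU)\le0$, and induction yields $g(U_T)\ge Tg(U)$.

Let $V$ be the span of all shifts of $U$, let $k$ be its rank, and let $U$ be supported on $h$ consecutive integers. Projection onto some $k$ coordinates of $\mathbb R^{n+m}$ is injective on $V$, so $\dim U_T\le k(T+h)$. Also, $U_T(t)=V(0)$ for at least $T-h$ values of $t$. Since $r\in\mathcal D$, for $T\ge h$ we obtain

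$$
g(U_T)\le k(T+h)-k(T-h)=2kh .
$$

This is a contradiction for large $T$, which proves (10).

We next use Wolsey's analysis of greedy covering [21]. Fix $\gamma\ge0$. Put $\gamma'_j=0$ if $H_br_j\ge1$, and $\gamma'_j=\gamma_j$ otherwise. Let $W_0$ consist of the elements of $\mathcal E$ supported in $[0,T-1]$.

At step $i$, put $D_i(j,t)=\dim G_jW_{i-1}(t)$. Among pairs with $D_i(j,t)>0$, tag one that minimizes $\gamma_j'/D_i(j,t)$, and call the minimum $\theta_i$. Let $W_i$ be the subspace of $W_{i-1}$ on which this reading vanishes. By (10), the process continues until $W_i=\{0\}$, so it produces a sealed pattern $w$.

The numbers $D_i(j,t)$ are nonincreasing in $i$, so the $\theta_i$ are nondecreasing. With $\theta_0=0$, summation by parts and (10) give

$$
\gamma'\cdot\tau(w)=\sum_i(\theta_i-\theta_{i-1})\dim W_{i-1}\le\sum_{j,t}r_j\sum_i(\theta_i-\theta_{i-1})D_i(j,t).
$$

For each $l=1,\dots,b$, the steps with $D_i(j,t)\ge l$ form an initial segment, on which $\theta_i\le\gamma'_j/l$. The inner sum is therefore at most $H_b\gamma'_j$. Each message is tagged at most $T$ times, so

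$$
\gamma\cdot\tau(w)\le T\,\gamma\cdot\min(H_br,1).
$$

Using (6) and letting $T\to\infty$ gives $\beta(\gamma)\le\gamma\cdot\min(H_br,1)$. Lemma 2 completes the proof. ∎

If every message has one channel, the least total rate is $m$. The choice $V=\mathcal E$ gives the lower bound, and tagging every command is a repeatable pattern. Any saving must therefore come from longer messages.

A common arrangement is the *two-message loop*, in which one message carries all sensors and another carries all commands. Write its rates as $(r_y,r_u)$. Let $r^*$ be the least $r_y$ with $(r_y,0)\in\mathcal R$, when one exists. This is the sensor rate needed as the command rate tends to zero.

**Corollary 1.** *In a two-message loop with $m=1$, $(A,B)$ controllable and $\operatorname{rank}C=b$, we have $\mathcal D=\{r\in[0,1]^2:br_y+r_u\ge1\}$ and $1/b\le r^*\le H_b/b$.*

**Proof.** Every nonzero $V$ has the same span over $\mathbb R(z)$ as $\mathcal E$. A constant functional vanishing on $V(0)$ thus vanishes on $\mathcal E(0)$, which is $\mathbb R^{n+1}$ by controllability. Hence $V(0)=\mathbb R^{n+1}$, which determines $\mathcal D$. Now apply Theorem 2. ∎

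**Example 1.** Let $\Omega$ be a set of $b$ positive integers. Consider a delay line of length $\max\Omega$ whose sensors read $d(t-l)$ for $l\in\Omega$. A pattern without command tags is repeatable exactly when its periodic set of tag times meets $t+\Omega$ for every $t$. Equivalently, the translates of $-\Omega$ by the tag times cover $\mathbb Z$.

Newman [14] proved that there are $b$-element sets for which every such covering has density at least $(1-o(1))\ln b/b$; see also [15]. Thus the factor $H_b$ in Theorem 2 and Corollary 1 is asymptotically sharp.

### 4.2 The Exact Rates for Almost Every Plant

For $\sigma\subseteq\mathcal J$, let $p(\sigma)$ be the number of sensors that its messages cover. Let $m(\sigma)$ be the number of actuators that they do *not* cover. Consider the counter

$$
h_0=0,\qquad h_{t+1}=\big(h_t-p(\sigma_t)\big)^++m(\sigma_t). \tag{11}
$$

Its transitions within $\{0,\dots,n\}$ form a directed graph with edges labeled by subsets of $\mathcal J$. Let $\mathcal R_0$ be the convex hull of the rate vectors of the cycles of this graph.

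**Theorem 3.** *Fix $n$, $m\le n$, $p$ and the messages. Then $\mathcal R\subseteq\mathcal R_0$ for every plant, and $\mathcal R=\mathcal R_0$ for Lebesgue-almost every $(A,B,C)$.*

**Proof.** If $w$ is sealed, Lemma 1 gives

$$
\dim S_{t+1}=\dim K_t\ge\big(\dim S_t-p(\sigma_t)\big)^++m(\sigma_t).
$$

Hence $h_t\le\dim S_t\le n$. Powers of a repeatable pattern therefore give arbitrarily long walks in the graph. Each walk splits into cycles and a path of length at most $n$, so $\mathcal R\subseteq\mathcal R_0$.

The update (11) is monotone in $h_t$. Repeating the labels of a cycle from $h_0=0$ thus keeps the counter at most $n$. It remains to show that a pattern $w$ with this property is sealed for almost every plant, since there are only countably many patterns. Being sealed means that a matrix polynomial in the entries of $(A,B,C)$ has full column rank. It is therefore enough to find one plant for each $w$.

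Choose $[A\ B]$ with all minors positive, for instance with entries $1/(i+j)$. At first, replace the sensor constraint at time $t$ by $e(t)\in E_l$. Here $l=\min(p(\sigma_t),n)$, and $E_l$ consists of the vectors whose last $l$ coordinates vanish. We claim that $S_t$ has dimension $h_t$ and, if nonzero, a basis matrix with all maximal minors positive.

Assume this at time $t$. If $h_t\le l$, then $S_t\cap E_l=\{0\}$. Otherwise, the last $l$ rows of the basis matrix are independent, so $S_t$ has a basis

$$
\begin{bmatrix}X&Y\\0&I_l\end{bmatrix}.
$$

The maximal minors of $X$ equal those maximal minors of this matrix that use the last $l$ rows. They are nonzero and have one sign, which we may take to be positive.

In either case, $K_t$ has dimension $h_{t+1}$. It has a block diagonal basis matrix formed from this basis of $S_t\cap E_l$ and the coordinate vectors of the uncovered actuators, in increasing order. If $h_{t+1}>0$, its maximal minors are nonnegative and not all zero. Since $h_{t+1}\le n$, the Cauchy–Binet formula shows that its product with $[A\ B]$ has all maximal minors positive. This proves the claim and the injectivity of $[A\ B]$ on $K_t$. By Lemma 1, $w$ is sealed for the modified constraints.

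Now take $C_{ij}=(\epsilon i)^{n-j}$. Sensor $i$ evaluates the polynomial $\sum_je_j\lambda^{n-j}$ at $\lambda=\epsilon i$. As $\epsilon\to0$, the kernel of any $l\le n$ rows of $C$ tends to the polynomials divisible by $\lambda^l$, that is, to $E_l$. If excursions of unit norm evaded $w$ along a sequence $\epsilon\to0$, a limit would evade the modified constraints. Hence $w$ is sealed for all small $\epsilon>0$. ∎

**Corollary 2.** *For almost every two-message loop with $1\le m\le p\le n$,*

$$
r^*=\sup_{k\ge1}\frac{k}{\big\lfloor (n+(k-1)p)/m\big\rfloor}. \tag{12}
$$

*If also $n\ge m+p-\gcd(m,p)$, then $\mathcal R=\{r\in[0,1]^2:\ pr_y+mr_u\ge m\}$.*

**Proof.** A point with $r_u=0$ is a convex combination of rate vectors of patterns without command tags. For such a pattern, (11) gives

$$
h_t=\max_{0\le t'<t}\Big(m(t-t')-p\cdot\#\{\text{tags strictly between }t'\text{ and }t\}\Big).
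$$

Let $t_i$ be the tag times of its periodic repetition, and let $T_k$ be the denominator in (12). The counter stays at most $n$ exactly when $t_{i+k}-t_i\le T_k$ for all $i$ and $k$. This forces a rate of at least $k/T_k$.

Conversely, take a rational $r_y\le1$ that is at least the supremum in (12). The times $t_i=\lfloor i/r_y\rfloor$ satisfy $t_{i+k}-t_i\le\lceil k/r_y\rceil\le T_k$. Since $\mathcal R$ is closed, (12) follows.

If $n\ge m+p-\gcd(m,p)$, then $T_k\ge\lceil kp/m\rceil$, so $r^*=m/p$. Thus $\mathcal R$ contains $(m/p,0)$ and $(0,1)$, and every point of the square above the segment joining them. Theorem 2 with $V=\mathcal E$ gives the reverse inclusion. ∎

### 4.3 Complexity for General Plants

**Theorem 4.** *Given rational $(A,B,C)$ and messages as in Section 2, and a rational $\theta$, deciding whether $\min_{r\in\mathcal R}\sum_jr_j\le\theta$ is PSPACE-complete. Moreover, there are plants of arbitrarily large order $n$ for which every repeatable pattern of least total rate has length $2^{\Omega(n)}$.*

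**Proof.** *Membership.* By the proof of Lemma 2, $\mathcal R$ is the convex hull of the vectors $\alpha/k$ with $s^\alpha$ occurring in (7) and $k\le\nu$. The coefficients in (7) are nonnegative, so setting all $s_j$ equal to one variable causes no cancellation. We must decide whether $\operatorname{tr}\Phi^k$ has a nonzero coefficient of degree at most $\theta k$ for some $k\le\nu$.

The nonzero entries of $M_{\hat\sigma}$ are, up to sign, minors of $[A\ B]$ stacked with the rows in $\rho$. Each coefficient of an entry of $\Phi$ is therefore computable in polynomial space. After multiplying $\Phi$ by a common denominator, the coefficients to be tested are integers with at most exponentially many bits. Such an integer is nonzero exactly when it is nonzero modulo some integer with polynomially many bits. For each modulus, we compute a coefficient of $\Phi^k$ by recursively halving $k$. The recursion has depth $O(n)$ and uses polynomial space per level.

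*Hardness.* We use the following PSPACE-complete problem [22]. Given a formula $\psi(X,X')$ in conjunctive normal form, with $X,X'\in\{0,1\}^k$, decide whether some infinite sequence satisfies $\psi(X(t),X(t+1))$ for all $t$. If such a sequence exists, a periodic one exists. We may assume that no clause is empty and that $\psi$ contains all clauses $X_i\vee\neg X_i$.

For each clause, take two identical delay lines, each with its own actuator. They have length two if the clause contains a primed literal, and length one otherwise. For each literal in the clause, place a sensor on both lines. It reads the first state if the literal is unprimed, and the second state if it is primed. The sensors belonging to the same literal, with primes ignored, form one message. Each actuator is a message by itself. The last state of every line is measured, so the plant is observable.

Every channel reads a single input value. Hence a pattern is repeatable exactly when, for every clause and every time $t$ in its periodic repetition, at least one of the following holds:

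- both actuators of the clause are tagged at $t$;
- an unprimed literal of the clause is tagged at $t+1$;
- a primed literal of the clause is tagged at $t+2$.

By Lemma 2, the minimum over $\mathcal R$ is the least total rate of a repeatable pattern, and it is attained. An optimal pattern has no actuator tags. Indeed, such a tag is either redundant or belongs to a pair that can be replaced by one literal tag.

The clauses $X_i\vee\neg X_i$ then force at least $k$ tags at every step. Equality holds throughout exactly when the tags describe a sequence of truth assignments satisfying $\psi$. Thus the minimum is at most $k$ if and only if $\psi$ has a solution.

Finally, let $\psi$ describe adding one modulo $2^h$, using auxiliary carry variables. It has $O(h)$ clauses, so $n=O(h)$. Every solution has least period $2^h$. ∎

## 5 Numerical Examples

Consider the vehicle model used in [4],

$$
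A=\begin{bmatrix}1&0.01\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0.0001\\0.01\end{bmatrix},\qquad C=\begin{bmatrix}1&0\\0&1\\0&1\end{bmatrix},
$$

as a two-message loop. The plant is controllable and $\operatorname{rank}C=2$, so Corollary 1 gives the necessary condition $2r_y+r_u\ge1$. Tagging every command is repeatable. Tagging every second sensor message is also repeatable, since $[AB\ \ B]$ is invertible. Hence

$$
\mathcal R=\{r\in[0,1]^2:\ 2r_y+r_u\ge1\}.
$$

The threshold is $r_y=1/2$ as the command rate tends to zero, and $1/3$ when both messages have the same rate.

The periods 10 and 100 used in [4] against sensor attacks fall below this threshold, even if they are applied to commands too. To see the attack, let $d$ take the values $M,-2M,M$ at three consecutive untagged steps. The successive deviations are

$$
M\,(0.0001,\ 0.01)^T,\qquad M\,(0,\ -0.01)^T,\qquad 0 .
$$

The velocity moves by $0.01M$, and the plant is back on its attack-free trajectory before the next tag.

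The threshold also depends on the plant order. For $m=2$ and $p=5$, formula (12) gives $r^*=1/2$ when $n=5$ and $r^*=2/5$ when $n\ge6$, for almost every plant.

Special plants can need more than the generic rate. For the delay line of Example 1 with $\Omega=\{1,2,4\}$, gaps between tags are at most four, and a gap of three or four must be followed by a gap of one. Alternating gaps of four and one is allowed. Thus $r^*=2/5$, while almost every plant of the same dimensions has $r^*=1/3$.

## 6 Conclusion

For observable linear plants with bounded noise and independent actuators, we found the authentication rates needed when both measurements and commands can be forged and every channel can be tagged. Up to closure, these rates form a rational polytope generated by patterns of length at most $4^n$, and secret schedules do not enlarge it. A dimension count gives the polytope within a sharp logarithmic factor, and a counter gives it exactly for almost every plant. The general minimization problem is PSPACE-complete.

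We have not determined which boundary points are attained exactly by resilient policies, and the constant in the error bound depends on the plant.
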